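\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathfrak H}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Vertex Reflection Groups and Smooth Harmonic Circulation on Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

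\begin{document}
\maketitle

\begin{abstract}
We study how far the choice of a smooth isotropic material can improve the convergence of topological optimal control in finite element exterior calculus. In a homogeneous polyhedron the harmonic circulation fields are singular, and Bozorgnia et al.\ observe order $4/3$ for the period coordinates on a slab with two square holes. We show that on this slab a single smooth positive scalar permittivity makes \emph{all} harmonic $1$-forms smooth up to the boundary, re-entrant edges included. The same holds on every Lipschitz polyhedron in $\R^3$ in which each vertex has a finite reflection group or has the face planes of a right-prism corner. Elements of any degree $r$ then give order $2r$ for the harmonic mass matrix, and also for the topological control under full observation with a coclosed target. Conversely, if the face reflections at one vertex generate a dense subgroup of $O(3)$, no smooth scalar permittivity makes any nonzero harmonic $1$-form smooth. This gives a necessary and sufficient condition whenever no three face planes at a vertex share a line. The construction does not bound the material contrast.
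\end{abstract}

\section{Introduction}

Finite element exterior calculus (FEEC) reproduces the cohomology of a domain exactly, but it only approximates the harmonic representatives. This matters in the control framework of Bozorgnia, Holst, Kumar, Kungurtsev, Licht and Tsogtgerel \cite{source}, where the harmonic part of the field is a physical state. At degree one that state is
\[
 E=Hc,\qquad c=Ga+c_0 .
\]
Here $c$ is the vector of circulations, $a$ is a finite-dimensional actuator, and $H$ reconstructs a harmonic field from its circulations. The control error estimate of \cite{source} contains $\norm{H-H_h}$. The mass matrix $M=H^*H$ enters both the stationary optimality system and the Maxwell circulation dynamics.

For a homogeneous slab with two square holes, the computations in \cite{source} give order about $4/3$ for the optimal periods. The explanation offered there is that the harmonic field is determined by its cohomology class, and so cannot avoid the $r^{-1/3}$ singularity of the re-entrant edges. The framework, however, allows a variable permittivity $\eps$. We ask whether the obstruction survives when $\eps$ may be chosen among smooth positive scalar functions.

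There are good reasons to expect that it does. Such a coefficient changes neither the dihedral angles nor the leading singular exponents. Smoothness requires infinitely many singular coefficients to vanish, each of them a function along an edge. A single scalar function has to achieve this for all $b_1$ harmonic fields at once.

We obtain three results. First, the cancellation is possible on every Lipschitz polyhedron whose vertices are finite or prismatic in the sense of Definition~\ref{def:vertex}, whatever its Betti numbers (Theorem~\ref{thm:smooth}). This covers all Lipschitz unions of axis-parallel boxes and all right prisms. Second, one vertex with a dense reflection group rules out smoothness for every nonzero class and every smooth scalar $\eps$ (Theorem~\ref{thm:dense}). Third, in the first case a suitable $\eps$ gives $M_h-M=O(h^{2r})$ for every polynomial degree $r$. In the second case the order under uniform refinement is bounded independently of $r$ (Section~\ref{sec:disc}).

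The proof uses the topology to remove the singularities. A thin tube of high permittivity wound many times around a hole behaves like the secondary winding of a transformer. Several such tubes supply nearly arbitrary sources, independently for each cohomology class.

We consider only the absolute de Rham complex in three dimensions. The results concern the harmonic part of the control problem. The local state driven by general data can still be singular.

\subsection{Related Work}

For the singularities of electromagnetic fields in polyhedra, see Costabel and Dauge \cite{CD}. When $\eps=1$, the identity $\norm{\nabla E}^2=\norm{\curl E}^2+\norm{\dv E}^2$ for tangential $H^1$ fields on a polyhedron \cite{Costabel} shows that no nonzero harmonic field lies in $H^1$. The usual remedies adapt the discretization to the singular field. Examples are adaptive refinement for harmonic forms \cite{Demlow} and anisotropic grading based on weighted regularity \cite{CDN}.

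The closest predecessor in choosing a coefficient is Calabi's characterization of the closed Morse $1$-forms on a closed manifold that are harmonic for some metric \cite{Calabi}; see also \cite{FKL}. Briane, Milton and Treibergs \cite{BMT} study when one gradient field is realized by a scalar conductivity. We need a scalar coefficient that serves a whole cohomology space in the presence of edges and vertices. We know of no earlier result of this kind, even for one class on the slab.

Several tools are borrowed. Thin conducting fibres were used to produce nonlocal interactions by Camar-Eddine and Seppecher \cite{CS}. Gluing modulo a finite-dimensional obstruction, followed by a degree argument, is the scheme of Corvino \cite{Corvino}. Inverting generic underdetermined operators by differentiation goes back to Gromov \cite{Gromov}. Isett, Mao, Oh and Tao \cite{IMOT} use the Nullstellensatz to construct right inverses with prescribed support when the principal symbol has full rank at all nonzero complex frequencies. Our operator does not have that property, and we recover it by adjoining commutators.

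\section{Background on Weighted Harmonic Fields}

Throughout, $\Omega\subset\R^3$ is a bounded connected Lipschitz polyhedron with $b:=b_1(\Omega)\ge1$. A \textbf{permittivity} is a strictly positive scalar function $\eps\in C^\infty(\Ob)$. We write
\[
 L_\eps u=\dv(\eps\nabla u),\qquad \ip{E}{E'}_\eps=\int\eps E\cdot E'.
\]
The weighted harmonic space is
\[
 \HH^1_\eps=\{E\in L^2(\Omega)^3:\ \curl E=0,\ \ip{E}{\nabla\psi}_\eps=0\ \ \forall\psi\in H^1(\Omega)\}.
\]
Fix loops that form a basis of $H_1(\Omega;\R)$. The circulations along them define an isomorphism $\HH^1_\eps\to\R^b$, whose inverse is $H$.

A \textbf{potential} is a multivalued function with single-valued gradient. Its periods are the circulations of that gradient. Two potentials with equal periods differ by a single-valued function. An $\R^b$-valued potential $u=(u_1,\dots,u_b)$ is \textbf{normalized} if $u_i$ has period vector $e_i$. Smooth normalized potentials exist near $\Ob$, since $\Ob$ is a deformation retract of a neighborhood. To obtain $\HH^1_\eps\subset C^\infty(\Ob)^3$ it suffices to find a normalized $u$, smooth on $\Ob$, such that
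\begin{equation}\label{eq:goal}
 L_\eps u=0\ \text{ in }\Omega,\qquad \partial_nu=0\ \text{ on the faces}.
\end{equation}
Indeed, the fields $\nabla u_i$ are then a basis of $\HH^1_\eps$.

A smooth function is \textbf{flat} on a set if it vanishes there with all its derivatives. We use interior elliptic estimates and interior unique continuation for $L_\eps$ without further reference.

\section{Domain Geometry and the Harmonic Space}

\subsection{Reflection groups at the vertices}

For $y\in\partial\Omega$, the face planes at $y$ are the planes of the closed faces containing $y$. Let $G_y\subset O(3)$ be the group generated by the reflections in these planes, with $y$ as origin. The vertices are the points where the normals of these planes span $\R^3$.

\begin{definition}[Vertex types]\label{def:vertex}
A vertex $y$ is \textbf{finite} if $G_y$ is finite, and \textbf{dense} if $G_y$ is dense in $O(3)$. It is \textbf{prismatic} if it has exactly three face planes and one of them is perpendicular to the other two.
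\end{definition}

\begin{theorem}[Simultaneous removal of singularities]\label{thm:smooth}
Suppose that every vertex of $\Omega$ is finite or prismatic. Then there is a permittivity $\eps$ such that
\[
 \HH^1_\eps\subset C^\infty(\Ob)^3 .
\]
Given $m\in\mathbb N$ and $\tau>0$, one can take $\eps=\eps_0+\eps_1$, where $\norm{\eps_0-1}_{C^m(\Ob)}<\tau$, and where $0\le\eps_1\in C_c^\infty(\Omega)$ has support of volume less than $\tau$.
\end{theorem}

\begin{theorem}[Obstruction at a dense vertex]\label{thm:dense}
Let $y$ be a dense vertex and let $\eps$ be any permittivity. If $E\in\HH^1_\eps$ is smooth up to the boundary near $y$, then $E=0$.
\end{theorem}

\begin{corollary}[Classification]\label{cor:class}
Suppose that no three distinct face planes at a vertex contain a common line. The following are equivalent.
\begin{enumerate}
\item For some permittivity, $\HH^1_\eps$ contains a nonzero field that is smooth on $\Ob$.
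\item For some permittivity, every field in $\HH^1_\eps$ is smooth on $\Ob$.
\item No vertex of $\Omega$ is dense.
\end{enumerate}
\end{corollary}

\begin{proof}
By the two theorems, it suffices to show that a vertex $y$ which is neither finite nor dense is prismatic. The identity component of $\overline{G_y}$ is then the group of rotations about an axis. Every reflection in $G_y$ preserves that axis, so each face plane contains it or is perpendicular to it. At most two planes contain it. Since the normals span $\R^3$, exactly two do, and the perpendicular plane is also present.
\end{proof}

\subsection{Domain Examples}

\paragraph{Two-hole slab.}
For the slab of \cite{source}, every vertex group is $(\mathbb Z/2)^3$, so Theorem~\ref{thm:smooth} applies. The same is true of any Lipschitz union of axis-parallel boxes.

\paragraph{Extruded polygons.}
If $\Omega=P\times(0,1)$ for a polygon $P$ with holes, every vertex is prismatic. The angles of $P$ may be arbitrarily close to $2\pi$ and need not be rational multiples of $\pi$.

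\paragraph{Truncated slab.}
Cut off one outer corner of the slab by a generic plane. The new vertices are neither finite nor prismatic, so they are dense. This small cut creates no re-entrant edge, yet it makes smoothness impossible for every permittivity.

\subsection{Proof of the obstruction}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Put $y=0$ and write $E=\nabla u$ near $0$, with $u(0)=0$. Suppose first that $u$ is not flat at $0$. Its leading Taylor term $p$ is a nonconstant harmonic polynomial whose normal derivative vanishes on every face plane at $0$. Hence $p$ is even across these planes and is $G_0$-invariant. By density it is radial, which is impossible for a nonconstant harmonic polynomial. So $u$ is flat at $0$.

We finish with the frequency function argument of \cite{GL}. For small $r$ let $S_r=\Omega\cap\partial B_r$ and
\[
 P(r)=\int_{S_r}\eps u^2,\qquad I(r)=\int_{\Omega\cap B_r}\eps|\nabla u|^2=\int_{S_r}\eps u\,\partial_ru .
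\]
If $E\ne0$, unique continuation gives $I(r)>0$, and so $P(r)>0$. Integrate
\[
 \dv\bigl(\eps|\nabla u|^2x-2\eps(x\cdot\nabla u)\nabla u\bigr)=(\eps+x\cdot\nabla\eps)|\nabla u|^2
\]
over $\Omega\cap B_r$. The faces contribute nothing, because $x\cdot n=\partial_nu=0$ there. This gives the first of the relations
\[
 I'=\frac Ir+2\int_{S_r}\eps(\partial_ru)^2+O(I),\qquad P'=\frac{2P}r+2I+O(P),
\]
and the second follows by scaling. By Cauchy--Schwarz, $(\log(rI/P))'\ge-C$. Thus $rI/P$ is bounded as $r\to0$. It follows that $P'/P\le C/r$ and $P(r)\ge cr^C$, which contradicts flatness.
\end{proof}

\section{Formal Solutions at the Boundary}\label{sec:formal}

In this section and the next, all vertices are finite or prismatic. We first solve \eqref{eq:goal} to infinite order at $\partial\Omega$, for a reference coefficient $\sigma$. We also arrange the following property, which will permit an exact correction.

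\begin{definition}[Nondegeneracy]\label{def:nd}
A vector $\xi\in\C^3\setminus\{0\}$ is \textbf{null} if $\xi\cdot\xi=\sum_j\xi_j^2=0$. A smooth $\R^b$-valued potential $u$ is \textbf{nondegenerate} on a compact set if there is $J$ such that
\[
 q_j(x,\xi):=(\xi\cdot\nabla)^ju(x),\qquad 1\le j\le J,
\]
span $\C^b$ for every $x$ in the set and every null $\xi$.
\end{definition}

This condition is open in the $C^J$ topology.

\subsection{The reference coefficient}

Let $\Lambda=\{y\in\partial\Omega:G_y\text{ is infinite}\}$. At $y\in\Lambda$, exactly two face planes $Z_1,Z_2$ meet at an irrational multiple of $\pi$, and any other face plane is perpendicular to both. So $\Lambda$ is a finite disjoint union of closed segments and points, each with its own pair $Z_1,Z_2$.

For each component choose Cartesian coordinates in which $Z_1=\{x_1=0\}$ and $Z_1\cap Z_2$ is the $x_3$-axis. Write $x'=(x_1,x_2)$ and call the planes $x_3=\mathrm{const}$ horizontal. Near the component set
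\[
 \sigma=\exp\bigl(\lambda x_1\,\zeta_1(|x'|)\,\zeta_2(x_3)\bigr).
\]
Here $\lambda>0$ is as small as we please, and the cutoff $\zeta_1\zeta_2$ equals one near the component. We support these cutoffs in disjoint closed cylinders, each meeting only faces that touch its component. Elsewhere $\sigma=1$. If all vertices are finite, as on the slab, then $\Lambda$ is empty and $\sigma\equiv1$.

For $y\in\partial\Omega$ outside the cylinders put $K_y=G_y$. For $y$ in a cylinder, let $K_y$ be generated by the reflection in the horizontal face plane at $y$, or be trivial if there is none. In all cases $K_y$ is a finite subgroup of $G_y$ that preserves $\sigma$ near $y$.

We call a function or potential $u$, smooth near $\Ob$, \textbf{admissible} if $\partial_nu=0$ on the faces and $L_\sigma u$ is flat on $\partial\Omega$.

\subsection{Admissible potentials}

\begin{lemma}[Local formal solvability]\label{lem:local}
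Let $B$ be a sufficiently small ball centered at $y\in\partial\Omega$, and let $f\in C_c^\infty(B)$ be $K_y$-invariant. There is $\phi\in C_c^\infty(B)$ such that $\partial_n\phi=0$ on the faces and $L_\sigma\phi-f$ is flat on $\partial\Omega$. If $f=O(|x-y|^m)$, then $\phi=O(|x-y|^{m+2})$.
\end{lemma}

\begin{proof}
We use two operations, replacing $f$ by $f-L_\sigma\phi$ after each.

\emph{Plane step.} Let $Z=\{t=0\}$ be a plane through $y$. Let $\{\ell_i=0\}$ be finitely many other planes through $y$, which we call protected. Assume that $f$ is flat on their lines of intersection with $Z$. The equation $L_\sigma\phi=f$ and the conditions $\phi=\partial_t\phi=0$ on $Z$ determine all normal derivatives of $\phi$ on $Z$ recursively. These are supported in $Z\cap\supp f$ and are flat on the lines. Borel's lemma realizes them by a function in $C_c^\infty(B)$.

Multiply this function by the factors $\zeta(t/\ell_i)$, where $\zeta\in C_c^\infty(\R)$ equals one near zero. The derivatives of each factor grow at most like powers of the inverse distance to the corresponding line, so the product $\phi$ is smooth. It has the same Taylor series on $Z$ and is flat on every protected plane. The new residual is therefore flat on $Z$, and its Taylor series on the protected planes is unchanged.

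\emph{Axis step.} Let $y\in\Lambda$, so that $L_\sigma=\sigma(\Delta+\lambda\partial_1)$ on $B$. On homogeneous polynomials in $x'$ of degree $k\ge2$, consider
\[
 p\longmapsto(\Delta_{x'}p,\ \partial_np|_{Z_1},\ \partial_np|_{Z_2}).
\]
This map is injective because the angle is an irrational multiple of $\pi$. Both sides have dimension $k+1$, so it is bijective. Expand $f/\sigma\sim\sum_kf_k(x',x_3)$ in homogeneous polynomials in $x'$. Put $\phi_0=\phi_1=0$ and solve
\[
 \Delta_{x'}\phi_k=f_{k-2}-\partial_3^2\phi_{k-2}-\lambda\partial_1\phi_{k-1},\qquad \partial_n\phi_k=0\ \text{ on }Z_1\cup Z_2 .
\]
If $\rho_k\to0$ fast enough, then $\phi=\sum_k\zeta(|x'|/\rho_k)\phi_k$ belongs to $C_c^\infty(B)$. It satisfies both Neumann conditions, and the new residual is flat on the axis.

Now let $y$ lie outside the cylinders. Apply the plane step to each mirror of $G_y$ in turn, protecting the mirrors already treated. Average the sum of the corrections over $G_y$. The residual remains flat on all mirrors, and invariance gives the Neumann conditions.

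If $y$ lies in a cylinder, begin with the axis step when $y\in\Lambda$. Apply the plane step to those of $Z_1,Z_2$ that are face planes at $y$, protecting the other one if both are. Average the accumulated correction over $K_y$. Finally, if there is a horizontal face plane at $y$, apply the plane step to it and protect the other face planes. The result satisfies all the Neumann conditions.

Both recursions raise the order of vanishing at $y$ by two, and averaging preserves that order. This proves the last assertion.
\end{proof}

\begin{lemma}[Prescribed periods]\label{lem:periods}
There is an admissible normalized potential.
\end{lemma}

\begin{proof}
Given small balls $B_y$ centered at the points $y\in\partial\Omega$, there are finitely many $G_{y_j}$-invariant functions $\chi_j\in C_c^\infty(B_{y_j})$ whose sum is one near $\partial\Omega$. To construct them, start with radial cutoffs at the vertices. The remainder $1-\sum\chi_j$ vanishes near the vertices, and near each edge it is invariant under the group of that edge. Multiply it by a narrow cutoff in the distance to the edge and by a fine partition of unity along the edge. The new remainder vanishes near all edges and is locally even across the faces. Split it in the same way, with cutoffs in the distance to the faces.

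Let $\Theta$ be a smooth normalized potential and put
\[
 u=\Theta+\sum_j\chi_j\,\bigl(\Theta(y_j)-\Theta\bigr),
\]
using one branch of $\Theta$ in each summand. Near any $y\in\partial\Omega$ this is a linear combination of the $\chi_j$, so it is $G_y$-invariant near $y$. Hence $\partial_nu=0$, and $L_\sigma u$ is $K_y$-invariant near $y$. Split $L_\sigma u$ by a second partition of the same kind, on balls where this invariance holds. Apply Lemma~\ref{lem:local} to each piece and subtract the results from $u$.
\end{proof}

\begin{proposition}[Nondegenerate formal solution]\label{prop:formal}
There is an admissible normalized potential that is nondegenerate on $\Ob$.
\end{proposition}

\begin{proof}
Fix $y\in\Ob$, taken as origin, and a null vector $\xi$. We claim that for infinitely many $k$ there is a real single-valued admissible $v$ with
\begin{equation}\label{eq:triangular}
 (\xi\cdot\nabla)^jv(0)=0\quad(1\le j<k),\qquad (\xi\cdot\nabla)^kv(0)\ne0 .
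\end{equation}
At an interior point, cut off a power of a suitable linear function.

At a boundary point, let $p$ be a real $G_y$-invariant homogeneous harmonic polynomial of degree $k$, and let $\chi$ be a small radial cutoff. Then $L_\sigma(\chi p)=O(|x|^{k-1})$. Lemma~\ref{lem:local} gives an admissible function
\[
 v=\chi p-\phi=p+O(|x|^{k+1}).
\]
Thus \eqref{eq:triangular} holds if $p(\xi)\ne0$.

If $G_y$ is finite, the polynomial $\sum_{g\in G_y}(\bar\xi\cdot gx)^k$ is harmonic and invariant. Its value at $\xi$ is the $k$th power sum of finitely many numbers, one of which is $|\xi|^2>0$. It is therefore nonzero for infinitely many $k$. Take for $p$ the real or the imaginary part of this polynomial.

If $y\in\Lambda$, take $p=|x|^kP_k(x_3/|x|)$, where $k$ is even and $P_k$ is the Legendre polynomial. Then $p(\xi)$ is a nonzero multiple of $\xi_3^k$. Up to scaling and conjugation, only $\xi=(i,1,0)$ remains. There $p(\xi)=0$, and we use the Taylor term $q$ of $v$ of degree $k+1$. It satisfies $\Delta q=-\lambda\partial_1p$, with $\partial_1q=0$ on $Z_1$. Hence $\tilde q=q+\lambda x_1p/2$ is harmonic, with $\partial_1\tilde q=\lambda p/2$ on $Z_1$.

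Let $\tilde q_o$ be the part of $\tilde q$ that is odd in $x_1$. The polynomials $\partial_1\tilde q_o$ and $\lambda p/2$ are harmonic, even in $x_1$, and equal on $Z_1$. They therefore coincide. The even part of $\tilde q$ is real at $\xi$, so
\[
 \operatorname{Im}q(\xi)=\operatorname{Im}\tilde q_o(\xi)=\frac\lambda2\,P_k(0)\int_0^1(1-s^2)^{k/2}\,ds\ne0 .
\]
This gives \eqref{eq:triangular} with $k+1$ in place of $k$, and proves the claim.

Write $\mathbf j(v)=((\xi\cdot\nabla)^jv(x))_{j=1}^J\in\C^J$. By the claim and compactness, there are $J$ and a finite-dimensional real space $W$ of single-valued admissible functions such that $\mathbf j(W)$ spans a complex space of dimension at least $b+6$, for all $x\in\Ob$ and all unit null $\xi$. The pairs $(x,\xi)$ form a compact subset of a manifold of real dimension six.

Start with $u$ from Lemma~\ref{lem:periods}. Suppose that $\mathbf j(u_1),\dots,\mathbf j(u_{i-1})$ are everywhere independent over $\C$. Modulo their span, the image of $W$ has real dimension at least seven. Locally in $(x,\xi)$, seven real components of $\mathbf j(u_i+v)$ in this quotient therefore define a submersion in the variables $(x,\xi,v)$. Its zero set has dimension $\dim W-1$, so it projects to a null set in $W$. For almost every $v\in W$, replacing $u_i$ by $u_i+v$ thus makes the first $i$ vectors everywhere independent. Induction up to $i=b$ completes the proof.
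\end{proof}

\section{Construction of the Permittivity}\label{sec:construction}

\subsection{Corrections with prescribed support}

Let $A$ be a bounded Lipschitz open set. Let $\cE$ be the Fr\'echet space of smooth functions on $\overline A$ that are flat on $\partial A$, with the Sobolev norms $\norm{\cdot}_m$. Then $\cE=\bigcap_mH_0^m(A)$, and $C_c^\infty(A)$ is dense in $\cE$. Stein's extension operator exhibits $\cE$ and $C^\infty(\overline A)$ as tame direct summands of the smooth functions on a large torus. Both are therefore tame spaces in the sense of \cite{Hamilton}.

We use two published results.
\begin{itemize}
\item \emph{Bogovski\u\i's operator} \cite{GHH}. On a bounded connected Lipschitz domain there is a linear operator $S$, bounded from $H_0^m$ to $(H_0^{m+1})^3$ for every $m\ge0$, with $\dv Sf=f$ whenever $\int f=0$.
\item \emph{The Nash--Moser theorem} \cite[Theorem III.1.1.3]{Hamilton}. Let $P$ be a smooth tame map between tame spaces, defined near $0$, with $P(0)=0$. If its derivative has a smooth tame family of right inverses near $0$, then $P$ has a smooth local right inverse that sends $0$ to $0$.
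\end{itemize}

\begin{proposition}[Correction modulo finitely many sources]\label{prop:correct}
Let $\sigma\in C^\infty(\overline A)$ be positive and let $u$ be nondegenerate on $\overline A$. The operator
\[
 \cL:\cE\times\cE^b\to\cE^b,\qquad \cL(\beta,\phi)=\dv(\beta\nabla u+\sigma\nabla\phi),
\]
has closed range of finite codimension. Let $Y$ be any complement of the range. There is a smooth map $(w,f)\mapsto(\beta,\phi,g)\in\cE\times\cE^b\times Y$, defined near zero in $C^\infty(\overline A)^b\times\cE^b$ and vanishing at zero, such that
\begin{equation}\label{eq:correct}
 L_{\sigma+\beta}(u+w+\phi)=L_\sigma(u+w)-f+g .
\end{equation}
The derivative of $g$ at zero sends $(w,f)$ to the projection of $f$ onto $Y$ along $\range\cL$.
\end{proposition}

\begin{proof}
Let $\cL'$ be the same operator formed with a nearby pair $(\sigma',u')$, and define $q_j$ using $u'$. We write symbols with the convention $\partial_j\mapsto\xi_j$.

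\emph{Step 1: commutators.} Let $\mathcal M$ be the set of operators $\cL'B$, where $B$ is a differential operator from scalar functions to pairs $(\beta,\phi)$, with coefficients in $C^\infty(\overline A)$. This set is closed under addition and under right composition with scalar differential operators. Put $\widetilde\Delta\phi=L_{\sigma'}(\phi/\sigma')$, which has principal symbol $\xi\cdot\xi$. Then $\mathcal M$ contains $\widetilde\Delta Q$ for every column $Q$ of $b$ differential operators. It also contains $Q_1\beta=\dv(\beta\nabla u')$. Hence it contains
\[
 Q_{j+1}=\tfrac12\bigl(\widetilde\Delta Q_j-Q_j\widetilde\Delta\bigr),\qquad j\ge1 .
\]
Taking this commutator raises the order by one and applies $\xi\cdot\nabla_x$ to the principal symbol. So $Q_j$ has order at most $j$, and its symbol of order $j$ is $q_j(x,\xi)$.

Fix $x$, and consider the matrix with columns $(\xi\cdot\xi)e_i$ and $q_1,\dots,q_J$. By nondegeneracy, its $b\times b$ minors have no common zero in $\C^3\setminus\{0\}$. By the Nullstellensatz and Cramer's rule, for large $K$ every homogeneous vector polynomial of degree $K$ is a combination of these columns with homogeneous polynomial coefficients. Taking real parts, this says that a certain real matrix $N$, depending on the jet of $u'$ at $x$, is surjective.

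Surjectivity is an open condition and persists when $K$ increases. So one $K$ works for all $x\in\overline A$ and all nearby $u'$. The right inverse $N^T(NN^T)^{-1}$ now gives matrix differential operators $B_\nu,T_\nu$ with
\[
 \cL'B_\nu=\partial^\nu I_b+T_\nu,\qquad |\nu|=K,\qquad \operatorname{ord}T_\nu\le K-1 .
\]
Their coefficients are smooth functions of finitely many derivatives of $\sigma'$ and $\nabla u'$.

\emph{Step 2: a parametrix.} Apply Bogovski\u\i's operator $K$ times on each component of $A$, removing the mean each time with a fixed bump function. This gives
\[
 I=\sum_{|\nu|=K}\partial^\nu S_\nu+R,
\]
where $S_\nu:H_0^m\to H_0^{m+K}$ for all $m\ge0$, and $R:L^2\to C_c^\infty(A)$ is bounded and has finite rank. With $V=\sum B_\nu S_\nu$ we obtain
\[
 \cL'V=I+\mathcal C,\qquad \mathcal C=\sum T_\nu S_\nu-R .
\]
The operator $\mathcal C$ maps $H_0^m$ to $H_0^{m+1}$. The standard product estimates give, with $m_0$ independent of $m$,
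\begin{equation}\label{eq:tame}
 \norm{\mathcal Cf}_{m+1}\le C_m\bigl(\norm f_m+\norm{(\sigma',\nabla u')}_{m+m_0}\norm f_0\bigr).
\end{equation}
So $I+\mathcal C$ is Fredholm of index zero on $L^2(A)^b$, and $(I+\mathcal C)f\in\cE^b$ implies $f\in\cE^b$. Thus $\range\cL$ contains a closed subspace of $\cE^b$ of finite codimension. This proves the first assertion.

\emph{Step 3: the nonlinear equation.} At $(\sigma,u)$, the operator $(\beta,\phi,g)\mapsto\cL(\beta,\phi)-g$ is onto $\cE^b$. Choose smooth preimages of a basis of a complement of $\range(I+\mathcal C)$, and pair them with a basis of $\ker(I+\mathcal C)$. Adding the resulting fixed finite-rank operator to $(V,0)$ changes $I+\mathcal C$ into an operator $I+\mathcal C_1$ that is invertible on $L^2$.

It remains uniformly invertible for nearby $(\sigma',u')$, and $\mathcal C_1$ still satisfies \eqref{eq:tame}. If $f=(I+\mathcal C_1)^{-1}k$, then $f=k-\mathcal C_1f$, and induction on $m$ gives
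\[
 \norm f_m\le C_m\bigl(\norm k_m+\norm{(\sigma',\nabla u')}_{m+m_0}\norm k_0\bigr).
\]
The inverse is thus tame. By the resolvent identity it is smooth in $(\sigma',u')$, with tame derivatives. We have obtained a smooth tame family of right inverses of $(\beta,\phi,g)\mapsto\cL'(\beta,\phi)-g$.

Apply the Nash--Moser theorem to
\[
 (w,\beta,\phi,g)\longmapsto\bigl(w,\ L_\sigma(u+w)-L_{\sigma+\beta}(u+w+\phi)+g\bigr).
\]
Its second component lies in $\cE^b$. Its derivative is triangular, so it also has a smooth tame family of right inverses. This gives \eqref{eq:correct}. Differentiating at zero yields $f=g-\cL(\beta,\phi)$ to first order, which is the last assertion.
\end{proof}

\subsection{Sources generated by windings}

\begin{proposition}[Approximation of sources]\label{prop:wires}
Let $D$ be a bounded connected smooth domain, let $D_0\Subset D$ be open and connected, and let $\sigma\in C^\infty(\overline D)$ be positive. Let $u_t$ be smooth $\R^b$-valued potentials on $\overline D$, affine in a parameter $t$ that ranges over a closed finite-dimensional ball. Assume that
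\begin{enumerate}
\item the periods do not depend on $t$, and those along loops in $D_0$ span $\R^b$;
\item $F_t=L_\sigma u_t$ is supported in a fixed compact subset of $D_0$, and $\int_DF_t=0$.
\end{enumerate}
For every $\tau>0$ there are smooth coefficients $\sigma_t\ge\sigma$ and potentials $u_t'$ with the same periods as $u_t$ such that
\[
 L_{\sigma_t}u_t'=0\ \text{ in }D,\qquad \norm{u_t'-u_t}_{L^2(D\setminus D_0)}<\tau .
\]
The function $\sigma_t-\sigma$ has compact support in $D_0$, of volume less than $\tau$. The map $t\mapsto u_t'-u_t$ is continuous into $H^1(D)^b$.
\end{proposition}

\begin{proof}
Put $n_t=\sigma\partial_nu_t|_{\partial D}$, so that $\int_{\partial D}n_t=0$. We fix additive constants by requiring that differences from $u_t$ have mean zero on $D\setminus D_0$.

\emph{Step 1: electrodes.} Fix a compact neighborhood $D_1\subset D_0$ of the supports of the $F_t$. Cover those supports by grid cubes of diameter $\tau_1$ inside $D_1$, with centers $x_0,\dots,x_n$. Let $\kappa_j(t)\in\R^b$ be the integral of $F_t$ over the $j$th cube. Then $\sum_j\kappa_j=0$.

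Choose a smooth potential $\Theta$ with the given periods that is locally constant near the $x_j$. For small $\rho$, let $V_\rho\subset H^1(D)$ consist of the functions that are constant on each ball $B_j=B(x_j,\rho)$. Define $U_t\in\Theta+V_\rho^b$ by
\begin{equation}\label{eq:electrode}
 \ip{\nabla U_t}{\nabla\psi}_\sigma=\int_{\partial D}n_t\psi-\sum_j\kappa_j(t)\psi(x_j)\qquad\forall\psi\in V_\rho .
\end{equation}

We compare $U_t$ with $u_t$ by duality. Let $k\in L^2(D\setminus D_0)$ have mean zero and norm one, and let $\psi$ solve the homogeneous Neumann problem $-L_\sigma\psi=k$ in $D$. Then $|\nabla\psi|\le C$ on $D_1$. Let $\psi^\rho$ be the energy projection of $\psi$ onto $V_\rho$, with the same mean. Comparison with a function obtained by flattening $\psi$ inside the balls $B(x_j,2\rho)$ gives $\norm{\psi^\rho-\psi}_{H^1}=O(\rho^{3/2})$. The embedding $H^1\subset L^6$ then gives $\psi^\rho(x_j)-\psi(x_j)=O(\rho)$. Therefore
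\[
 \int k\,(U_t-u_t)=\int_{\partial D}n_t(\psi^\rho-\psi)-\ip{\nabla\Theta}{\nabla(\psi^\rho-\psi)}_\sigma+\int F_t\psi-\sum_j\kappa_j\psi^\rho(x_j)
\]
is bounded by $C\tau_1+C(\tau_1)\rho$, uniformly in $k$ and $t$. Fix $\tau_1$ and then $\rho$ so that $\norm{U_t-u_t}_{L^2(D\setminus D_0)}<\tau/2$ and the balls have total volume less than $\tau/2$.

\emph{Step 2: windings.} Choose loops in $D_0$ whose period vectors $m_1,\dots,m_b$ are a basis of $\R^b$, and put $m_0=-\sum_{l\ge1}m_l$. Write $[U]_\gamma$ for the increment of a potential along an arc $\gamma$. For each $j\ge1$, fix a path from $B_0$ to $B_j$ in $D_0$, and let $v_j(t)$ be the increment of $U_t$ along it. Adding $N$ windings to this path gives arcs $\gamma_{jl}$ from $\partial B_0$ to $\partial B_j$ with
\[
 [U_t]_{\gamma_{jl}}=v_j(t)+Nm_l,\qquad 0\le l\le b .
\]
In three dimensions we may take all these arcs smooth, embedded, mutually disjoint, outside the balls, and radial near their ends. For large $N$ the system
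\[
 \sum_lc_{jl}=1,\qquad \sum_lc_{jl}\,[U_t]_{\gamma_{jl}}=\kappa_j(t)
\]
has a unique solution $c_{jl}(t)=(b+1)^{-1}+O(N^{-1})$. It is positive and continuous in $t$. Fix such an $N$, and write $c_\gamma$ for the coefficient of the arc $\gamma$. Since $\sum_j\kappa_j=0$, equation \eqref{eq:electrode} says that $U_t$ is the unique minimizer over $\Theta+V_\rho^b$, up to constants, of
\begin{equation}\label{eq:network}
 \int_D\sigma|\nabla U|^2+\sum_\gamma c_\gamma(t)\,|[U]_\gamma|^2-2\int_{\partial D}n_t\cdot(U-\Theta).
\end{equation}

\emph{Step 3: smooth tubes.} Prolong each arc radially by $\rho/2$ into its two balls. Use tubular coordinates $(s,\mathbf y)$, in which the original arc is $\{0\le s\le\ell_\gamma,\ \mathbf y=0\}$ and $s$ is arc length. Let $\vartheta\ge0$ be smooth, supported in the unit disk, and of integral one. Let $\zeta_\gamma(s)\ge0$ be a cutoff supported in the open prolonged interval and equal to one on $[-\rho/4,\ell_\gamma+\rho/4]$. Let $\zeta\ge0$ be smooth and positive exactly on the open balls. For small $\eta$ set
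\[
 \sigma_{\eta,t}=\sigma+\eta^{-3}\zeta+\sum_\gamma c_\gamma(t)\,\ell_\gamma\,\zeta_\gamma(s)\,\eta^{-2}\vartheta(\mathbf y/\eta).
\]
Let $U_{\eta,t}$ minimize $\int_D\sigma_{\eta,t}|\nabla U|^2-2\int_{\partial D}n_t\cdot(U-\Theta)$ over $\Theta+H^1(D)^b$. We show that $U_{\eta,t_\eta}-U_t\to0$ in $L^2(D)$ whenever $\eta\to0$ and $t_\eta\to t$.

For an upper bound on the energies, note that $U_t$ is locally Lipschitz, by elliptic regularity outside the balls. On each tube let $\bar U(s)$ be affine on $[0,\ell_\gamma]$ and equal to the ball values of $U_t$ at and beyond the two ends. Replace $U_t$ on the tube by
\[
 U_t+\chi_\eta(\mathbf y)(\bar U-U_t),
\]
where $\chi_\eta$ is the logarithmic cutoff equal to one for $|\mathbf y|\le\eta$ and to zero for $|\mathbf y|\ge\sqrt\eta$. The change vanishes in the balls. It tends to zero in $H^1$, because $\int_{\R^2}|\nabla\chi_\eta|^2=O(1/|\log\eta|)$. The tube term of the energy tends to $c_\gamma(t)|[U_t]_\gamma|^2$. So the upper limit of the minimal energies is at most the minimum of \eqref{eq:network}.

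It follows that $U_{\eta,t_\eta}-\Theta$ is bounded in $H^1$ and that $\int\zeta|\nabla U_{\eta,t_\eta}|^2=O(\eta^3)$. Every weak limit $U$ therefore lies in $\Theta+V_\rho^b$. On a tube put
\[
 \mu_\eta(s)=\int U_{\eta,t_\eta}(s,\mathbf y)\,\eta^{-2}\vartheta(\mathbf y/\eta)\,d\mathbf y .
\]
Fix a small $\theta>0$. On $B(x_j,\rho-\theta/2)$, the minimizer differs from its mean by $O(\eta^{3/2})$ in $L^2$, by Poincar\'e's inequality. The averaging kernel has $L^2$ norm $O(\eta^{-1})$. Hence the means of $\mu_\eta$ over $(-2\theta,-\theta)$ and $(\ell_\gamma+\theta,\ell_\gamma+2\theta)$ converge to the two ball values of $U$. By Jensen's inequality and Cauchy--Schwarz, the tube term is at least
\[
 (1-o(1))\,c_\gamma\ell_\gamma\int_{-2\theta}^{\ell_\gamma+2\theta}|\mu_\eta'|^2\,ds\ \ge\ \frac{c_\gamma\ell_\gamma}{\ell_\gamma+4\theta}\,|[U]_\gamma|^2-o(1).
\]
Let $\theta\to0$ and use weak lower semicontinuity in the remaining terms. Then $U$ minimizes \eqref{eq:network}, so $U=U_t$.

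By compactness of the parameter ball, the convergence is uniform in $t$. Fix a small $\eta$ and take $\sigma_t=\sigma_{\eta,t}$ and $u_t'=U_{\eta,t}$. The coefficient and the Neumann data are continuous in $t$, so the solution is too.
\end{proof}

\subsection{Exact gluing}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{Step 1: an exact solution near the boundary.} Take $\sigma$ and $u$ from Proposition~\ref{prop:formal}, and apply Proposition~\ref{prop:correct} with $A=\Omega$ and $w=0$. By density we can choose $Y\subset C_c^\infty(\Omega)^b$. Since $L_\sigma u\in\cE^b$, we can also choose an arbitrarily small $f$ for which $L_\sigma u-f$ has compact support. The right side of \eqref{eq:correct} then has compact support.

Rename the corrected pair $(\sigma,u)$. The coefficient is as close to $1$ in $C^m$ as we wish. The potential is smooth on $\Ob$, normalized and nondegenerate, and it satisfies
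\[
 \partial_nu=0,\qquad L_\sigma u\in C_c^\infty(\Omega)^b,\qquad \int_\Omega L_\sigma u=0 .
\]

Choose a connected smooth domain, compactly contained in $\Omega$, that contains $\supp L_\sigma u$ and the basis loops. Let $d$ be the signed distance to its boundary, negative inside. Choose $\delta$ so that $\{|d|\le4\delta\}$ is a tubular neighborhood in $\Omega$ that avoids the support and the loops. From now on put
\[
 A=\{|d|<\delta\},\quad A^+=\{|d|<3\delta\},\quad D=\{d<2\delta\},\quad D_0=\{d<-3\delta/2\},
\]
and let $\cE$ and $\cL$ refer to this $A$. Let $\chi$ be smooth, with $\chi=1$ for $d\le-\delta/2$ and $\chi=0$ for $d\ge\delta/2$. For a solution $z$ of $L_\sigma z=0$ on $A$, write
\[
 Tz=L_\sigma(\chi z)\in C_c^\infty(A)^b .
\]

\emph{Step 2: parametrizing the obstruction.} We claim that $\cE^b$ is spanned by $\range\cL$ together with the functions $Tz$, where $z$ solves $L_\sigma z=0$ on $A^+$.

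Otherwise a nonzero continuous functional $v$ annihilates both. Since it annihilates $L_\sigma\phi$ for all test functions $\phi$, its restriction to $A$ is a smooth solution of $L_\sigma v=0$. The identity $v\cdot Tz+z\cdot Tv=2\dv(\sigma(z\cdot v)\nabla\chi)$ gives $\int z\cdot Tv=0$ for all the solutions $z$ in question.

Let $\Psi\in H_0^1(\Omega)^b$ solve $L_\sigma\Psi=Tv$. Take for $z$ the Dirichlet solution in $\Omega$ with an arbitrary smooth source $k$ supported outside $\overline{A^+}$. Then $\int k\cdot\Psi=\int z\cdot Tv=0$. So $\Psi$ vanishes outside $A^+$, and by unique continuation it vanishes for $|d|>\delta/2$. Now $\Psi-\chi v$ is a solution on $A$ that vanishes for $d>\delta/2$, hence on all of $A$. Thus $v=0$ for $-\delta<d<-\delta/2$, and so on all of $A$. Since test functions are dense in $\cE$, this is a contradiction.

We may therefore apply Proposition~\ref{prop:correct} with $Y=T\mathcal Z$, where $\mathcal Z$ is a finite-dimensional space of solutions on $A^+$ on which $T$ is injective. Let
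\[
 \mathcal Z_0=\Bigl\{z\in\mathcal Z:\int_ATz=0\Bigr\}.
\]
These are the elements with zero total flux through the level sets of $d$.

\emph{Step 3: removing the obstruction.} Let $\tilde\chi$ be smooth, equal to one for $d\ge-2\delta$ and to zero for $d\le-5\delta/2$. For $z\in\mathcal Z_0$ put $u_z=u+\tilde\chi z$ on $\overline D$. Its source is supported in $\{d\le-2\delta\}$ and has integral zero. Apply Proposition~\ref{prop:wires} on a ball $|z|\le R$ of $\mathcal Z_0$. It gives pairs $(\sigma_z,u_z')$, and we set $w_z=u_z'-u$.

On $\{-3\delta/2<d<2\delta\}$, both $w_z$ and $z$ are solutions for $L_\sigma$. By interior estimates, $w_z$ depends continuously on $z$ in $C^\infty(\overline A)^b$, and $w_z-z$ can be made uniformly as small as we please in that space. Moreover $\int_ATw_z=0$, since both $u_z'$ and $u$ have zero total flux.

Use Proposition~\ref{prop:correct} with the data $(w,f)=(\chi w_z,Tw_z)$. Since $L_\sigma u=0$ on $A$, it gives
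\begin{equation}\label{eq:glued}
 L_{\sigma+\beta_z}(u+\chi w_z+\phi_z)=g_z\in Y\quad\text{on }A .
\end{equation}
As $\beta_z$ and $\phi_z$ are flat on $\partial A$, integration of \eqref{eq:correct} gives $\int g_z=\int Tw_z=0$. Thus $g_z=T\Phi(z)$ for a continuous map $\Phi$ into $\mathcal Z_0$.

For the data $(\chi z,Tz)$ the obstruction is $Tz+o(|z|)$, by the formula for the derivative of $g$. Choose first $R$ small, and then the approximation in Proposition~\ref{prop:wires} fine enough, so that
\[
 |\Phi(z)-z|\le R\qquad\text{for }|z|\le R .
\]
Brouwer's theorem applied to $z\mapsto z-\Phi(z)$ gives a point with $\Phi(z)=0$.

For this $z$, extend $\beta_z$, $\phi_z$, $\chi w_z$ and $\sigma_z-\sigma$ by zero, and set
\[
 \eps_0=\sigma+\beta_z,\qquad \eps_1=\sigma_z-\sigma,\qquad \eps=\eps_0+\eps_1,\qquad \tilde u=u+\chi w_z+\phi_z .
\]
The pair $(\eps,\tilde u)$ is smooth on $\Ob$, and $\tilde u$ is normalized. The pair equals $(\sigma_z,u_z')$ for $d\le-\delta$ and $(\sigma,u)$ for $d\ge\delta$. On $A$ it solves the equation by \eqref{eq:glued}. So \eqref{eq:goal} holds. The correction $\beta_z$ can be made arbitrarily small, which gives positivity and the bound on $\eps_0$. Proposition~\ref{prop:wires} gives the properties of $\eps_1$.
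\end{proof}

\section{Discretization}\label{sec:disc}

\subsection{Error estimates}

Take shape-regular tetrahedral meshes of $\Omega$ of size $h$, and the FEEC spaces $\mathcal P_r\Lambda^0$ and $\mathcal P_r^-\Lambda^1$ \cite{AFW}. All inner products of $1$-forms carry the weight $\eps$ and are evaluated exactly. Let $H_hc$ be the discrete harmonic field with periods $c$, and put $M_h=H_h^*H_h$.

Consider the stationary control problem of \cite{source} with full observation, $O=I$. The local state is orthogonal to the harmonic state, so the objective separates. The topological control $a^*$ minimizes
\[
 \mathcal J(a)=\frac{w_y}2\bigl(c^TMc-2c\cdot H^*y_d\bigr)+\frac{w_\Pi}2|c-\pi_d|^2+\frac{\alpha_{\rm top}}2|a|^2,\qquad c=Ga+c_0,
\]
over a nonempty closed convex set. Here $w_y,w_\Pi\ge0$ and $\alpha_{\rm top}>0$, while $y_d$ and $\pi_d$ are the field and period targets. The discrete control $a_h^*$ minimizes, over the same set, the function $\mathcal J_h$ formed with $H_h$ and $M_h$.

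\begin{theorem}[Full order of convergence]\label{thm:rates}
Let all vertices be finite or prismatic, and let $\eps$ be given by Theorem~\ref{thm:smooth}. For every $r\ge1$ there is $C$, independent of $h$, such that
\[
 \norm{H-H_h}\le Ch^r,\qquad 0\le M_h-M\le Ch^{2r}I .
\]
For every $y_d\in L^2(\Omega)^3$ one has $|a^*-a_h^*|=O(h^r)$. If $y_d$ is coclosed, that is, $\eps$-orthogonal to all gradients, then $|a^*-a_h^*|=O(h^{2r})$.
\end{theorem}

\begin{proof}
If $E_h$ is a closed discrete field with periods $c$, then $E_h-Hc$ is a gradient. Hence
\begin{equation}\label{eq:pyth}
 \norm{E_h}_\eps^2=\norm{Hc}_\eps^2+\norm{E_h-Hc}_\eps^2 .
\end{equation}
The field $H_hc$ minimizes the left side among all such $E_h$. The canonical interpolant of the smooth field $Hc$ is one of them, because interpolation commutes with $\curl$ and preserves edge integrals. Its error is $O(h^r)|c|$. This proves the first estimate, and \eqref{eq:pyth} gives the second. Strong convexity and the two variational inequalities yield
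\[
 \alpha_{\rm top}|a^*-a_h^*|\le|\nabla\mathcal J_h(a^*)-\nabla\mathcal J(a^*)|\le C\bigl(\norm{M_h-M}+|(H_h-H)^*y_d|\bigr).
\]
The last term is $O(h^r)$, and it vanishes when $y_d$ is coclosed.
\end{proof}

On the two-hole slab, pure period tracking ($y_d=0$) thus converges with order $2r$ on ungraded meshes. The same permittivity works for every $r$, every actuator matrix and every period target.

\subsection{Saturation of the order}

\begin{proposition}[Lower bound at a dense vertex]\label{prop:sat}
Suppose that $\Omega$ has a dense vertex. Take nested quasi-uniform shape-regular meshes with sizes $h_l\asymp2^{-l}$. For every permittivity and every $c\ne0$ there is $s<\infty$ such that, for every $r$,
\[
 \limsup_{l\to\infty}\ h_l^{-2s}\,c^T(M_{h_l}-M)c=\infty .
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:dense}, some derivative $\nabla^jE$ of $E=Hc$ is unbounded on $\Omega$. Put $s=j+2$. If the assertion fails for some $r$, then \eqref{eq:pyth} shows that $E_l=H_{h_l}c$ satisfies $\norm{E-E_l}_{L^2}=O(h_l^s)$. Elementwise inverse estimates give
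\[
 \norm{\nabla^j(E_{l+1}-E_l)}_{L^\infty}=O(h_l^{s-j-3/2})=O(h_l^{1/2}).
\]
So the elementwise derivatives $\nabla^jE_l$ are uniformly bounded. On a compact subset of $\Omega$, compare $E_l$ on each element with a Taylor polynomial of $E$ of degree $\max(r,j)$. The same inverse estimate shows that $\nabla^jE_l\to\nabla^jE$ there. Hence $\nabla^jE$ is bounded on $\Omega$, a contradiction.
\end{proof}

\begin{remark}[Cavity flux]
Theorem~\ref{thm:smooth} has no analogue at degree two. For a smooth positive scalar permeability $\mu$, a nonzero harmonic flux field has the form $\mu\nabla\psi$. Here $L_\mu\psi=0$, and $\psi$ is single-valued and constant on each boundary component. Its maximum or its minimum is attained on a cavity wall. That wall has a re-entrant edge, as one sees from a convex corner of a generic plane section of the cavity. If $\nabla\psi$ were continuous there, it would be normal to two nonparallel faces and hence zero. The edge satisfies the interior ball condition, so this contradicts Hopf's lemma. Circulation potentials escape this argument because they are multivalued.
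\end{remark}

\section{Conclusion}

Nontrivial cohomology and re-entrant edges do not by themselves limit the accuracy of circulation control once the material may vary. When all vertices are finite or prismatic, one smooth scalar permittivity makes the whole harmonic space smooth, and the harmonic mass matrix converges at order $2r$ for every $r$. A single dense vertex, even a convex one, imposes a finite order under uniform refinement for each smooth scalar permittivity.

Two questions remain. The classification omits vertices whose reflection group is infinite and preserves an axis lying in three or more face planes. Also, the construction uses tubes of high contrast and gives no bound on that contrast or on the constants in Theorem~\ref{thm:rates}. We do not know the least contrast that removes the singularities on the slab.

\end{document}
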